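# Absolute value equations with tensor product structure: Numerical rank of the solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the solution of an absolute value equation with a Kronecker sum coefficient matrix and a rank-one right-hand side is close to a tensor of low rank. We assume that the three factors have bounded norms and that the eigenvalues of the symmetric part of the coefficient matrix are at least $\alpha>1$. Without the absolute value, multilinear ranks $O(\log(1/\varepsilon))$ then suffice for relative accuracy $\varepsilon$. We prove that with the absolute value the rank remains bounded independently of the size of the equation, but can be far larger. For factors of fixed bandwidth, the worst-case rank is $\exp(\Theta(\log^2(1/\varepsilon)))$, and the lower bound holds for the three-dimensional discrete Laplacian with a fixed shift. Under a diagonal dominance condition, it lies between $\exp(c\varepsilon^{-1/4})$ and $\exp(K\varepsilon^{-2})$. For arbitrary factors, our upper bound is of tower type.

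*Keywords:* absolute value equation; tensor (Kronecker) product; Sylvester tensor equation; low-rank approximation; Gaussian width

*MSC 2020:* 15A69, 65F55, 41A46

## 1. Introduction

We study the absolute value equation (AVE)

$$\mathcal Ax-|x|:=(I_l\otimes I_n\otimes A+I_l\otimes B\otimes I_m+C\otimes I_n\otimes I_m)x-|x|=b,\tag{1.1}$$

where $A$, $B$, $C$ are real square matrices of orders $m$, $n$, $l$, and $b=w\otimes v\otimes u\ne0$. With $x=\operatorname{vec}(\mathscr X)$, it reads

$$\mathscr X\times_1A+\mathscr X\times_2B+\mathscr X\times_3C-|\mathscr X|=u\circ v\circ w.\tag{1.2}$$

Writing $H(W)=(W+W^\top)/2$, we assume throughout that

$$\lambda_{\min}(H(A))+\lambda_{\min}(H(B))+\lambda_{\min}(H(C))\ge\alpha>1,\qquad \|A\|+\|B\|+\|C\|\le\beta.\tag{1.3}$$

The map $\mathcal F(x)=\mathcal Ax-|x|$ is then strongly monotone with modulus $\alpha-1$. Hence (1.1) has exactly one solution, and

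$$(\alpha-1)\|x-x'\|\le\|\mathcal F(x)-\mathcal F(x')\|\le(\beta+1)\|x-x'\|.\tag{1.4}$$

AVEs are surveyed in [9]. Mollahasani and Beik [14] considered the structured equation (1.1), gave solvability conditions in terms of the factors, and proposed an iteration in tensor form. Their iteration stores all $mnl$ unknowns. For linear systems with the same coefficient matrix, this is usually avoided by low-rank formats, see [11]. It is natural to ask whether such formats can represent the solution of (1.2).

Let $r_\varepsilon$ be the least tensor (CP) rank of a tensor $\mathscr Y$ with $\|\mathscr X-\mathscr Y\|_F\le\varepsilon\|\mathscr X\|_F$. Let $r^{(j)}_\varepsilon$ be the least rank of the mode-$j$ unfolding of such a tensor. Then

$$r^{(j)}_\varepsilon\le r_\varepsilon\le r^{(1)}_{\varepsilon/2}\,r^{(2)}_{\varepsilon/2},\tag{1.5}$$

where the second inequality follows by projecting orthogonally in the first two modes.

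For linear equations these ranks are well understood, through exponential sums [7], Zolotarev numbers [2], [16], and the growth of ranks along Richardson's iteration [12]. In particular, if $|\mathscr X|$ is deleted from (1.2), then (1.3) gives $r_\varepsilon^{(j)}=O(\log(1/\varepsilon))$, by the argument at the end of [12], Section 3. Kressner and Uschmajew [12] also obtain ranks polynomial in $1/\varepsilon$ whenever a contractive iteration multiplies ranks by a bounded factor.

For nonlinear problems, rank estimates are known for Riccati equations [13] and for parametrized systems with a holomorphic solution map [17]. These arguments do not apply to $|x|$. It is known that a piecewise linear entrywise function can turn a matrix of small rank into one of full rank, and nonlinear matrix decompositions exploit this [6], [15]. However, this does not answer our question, because in (1.2) the only input is a rank-one tensor, whose absolute value again has rank one. We are not aware of earlier upper or lower rank bounds for (1.2).

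In the first part of this paper, we bound $r_\varepsilon$ independently of $m$, $n$, $l$. The bound is $\exp(K\log^2(1/\varepsilon))$ for factors of fixed bandwidth and $\exp(K\varepsilon^{-2})$ under a diagonal dominance condition. It is $\exp(\varepsilon^{-K})$ if $|A|$, $|B|$, $|C|$ have bounded norms, and a tower of height $O(\log(1/\varepsilon))$ in general.

In the second part, we show that the first bound is sharp up to the constant $K$, and that the next two are sharp up to the power of $\varepsilon$. We do not know whether the tower is needed. In our examples the factors have order $n$, and all three multilinear ranks must be $n^{1-o(1)}$ at an accuracy of only $n^{-o(1)}$. Thus no rank bound that is polynomial in $1/\varepsilon$ and uniform in $n$ exists, even for tridiagonal Toeplitz factors.

Section 2 contains the upper bounds and Section 3 the constructions behind the lower bounds. They are combined in Section 4, and Section 5 lists what remains open.

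**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the supremum of the moduli of the entries. Distances between matrices are Frobenius distances unless another norm is specified. Absolute values and inequalities are entrywise. The symbol $\circ$ denotes the outer product; for mode products and unfoldings, see [10]. Always $0<\varepsilon\le1/2$. The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on the fixed parameters ($\alpha,\beta,p,\gamma,a,\rho$) of the statement at hand.

## 2. Upper bounds for the numerical rank

We estimate $r^{(1)}_\varepsilon$. The other modes are treated in the same way, and $r_\varepsilon$ is then bounded by (1.5). Apart from (1.3), nothing is assumed about $B$ and $C$ in this section.

By positive homogeneity, we may assume that $u$ and $f:=w\otimes v$ are unit vectors. Let $X$ be the mode-1 unfolding of $\mathscr X$. By (1.4), we have $\|X\|_F\ge1/(\beta+1)$. The rows $x_i\in\mathbb R^{nl}$ of $X$ satisfy

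$$\sum_ja_{ij}x_j+T(x_i)=u_if,\qquad T(y):=(I_l\otimes B+C\otimes I_n)y-|y|.\tag{2.1}$$

Put $\omega=(\alpha-1)/(\beta+1)^2$ and $\Phi(y)=y-\omega T(y)$. Since $\omega(\beta+1)<1$, the positively homogeneous map $\Phi$ is 2-Lipschitz. With $\Phi$ applied to each row, Richardson's iteration takes the form

$$X^{(k+1)}=\mathcal R(X^{(k)}):=\Phi(X^{(k)})-\omega AX^{(k)}+\omega uf^\top,\qquad X^{(0)}=0.\tag{2.2}$$

By strong monotonicity and (1.4), $\mathcal R$ is a contraction with factor $q=(1-(\alpha-1)^2/(\beta+1)^2)^{1/2}$. Let $t$ be the least integer with $q^t\le\varepsilon/2$. Then

$$t\le K\log(1/\varepsilon),\qquad \|X-X^{(t)}\|_F\le\tfrac12\varepsilon\|X\|_F.\tag{2.3}$$

All our approximations come from the following observation.

**Lemma 2.1.** *Suppose that $\mathcal K\subset\mathbb R^{nl}$ has a $\delta$-net of $R$ points, and that for each $i$ the $i$th row of $Y$ lies in $s_i\mathcal K$, where $s_i\ge0$. Then $Y$ is within $\delta\|s\|$ of a matrix of rank at most $R$.*

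*Proof.* Replace the row $s_iy_i$, where $y_i\in\mathcal K$, by $s_i$ times a point of the net nearest to $y_i$. $\square$

We also use the volume bound: a subset of a ball of radius $\varrho$ in a $d$-dimensional normed space contains a $\delta$-net of at most $(1+2\varrho/\delta)^d$ points.

**Proposition 2.2.** *Under (1.3), we have $r_\varepsilon^{(1)}\le R_t$, where $R_0=1$, $R_{k+1}=(K/\varepsilon)^{R_k}$, and $t$ is as in (2.3).*

*Proof.* Let $\delta=(1-q)\varepsilon/8$, and let $Y$ have rank at most $r$, where $r\ge1$. The image under $\Phi$ of the unit ball of the row space of $Y$ has a $2\delta$-net of at most $(3/\delta)^r$ points. By Lemma 2.1, $\mathcal R(Y)$ is within $2\delta\|Y\|_F$ of a matrix of rank at most $(3/\delta)^r+r+1\le(5/\delta)^r$.

Make this replacement after every step of (2.2), and let $e_k$ be the relative error after $k$ steps. We have $e_0=1$ and $e_{k+1}\le qe_k+2\delta(1+e_k)$. By induction, $e_k\le1$ and $e_k\le q^k+\varepsilon/2$. Hence $e_t\le\varepsilon$. $\square$

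For a banded factor, each row of $X^{(t)}$ depends on few parameters, so a single net suffices.

**Theorem 2.3.** *Assume (1.3) and $a_{ij}=0$ for $|i-j|>p$. Then $r_\varepsilon^{(1)}\le\exp(K\log^2(1/\varepsilon))$.*

*Proof.* Put $d=2pt+1$. Let $\mathcal P$ be the set of pairs $(A',u')$ in which $A'\in\mathbb R^{d\times d}$ has bandwidth at most $p$, $\|A'\|\le\beta$, and $\|u'\|\le1$. For the norm $\|A'\|+\|u'\|$, this set lies in a ball of radius $\beta+1$ in a space of dimension at most $(2p+2)d$.

Let $\Psi(A',u')$ be the middle row obtained after $t$ steps of (2.2), with $(A,u)$ replaced by $(A',u')$. Each step is 3-Lipschitz, so the $k$th iterate has norm at most $3^k$. If two pairs are at distance $\eta$, then the distances $e_k$ between their iterates satisfy $e_{k+1}\le3e_k+3^k\eta$. Therefore $\Psi$ is $6^t$-Lipschitz, and $\mathcal K=\Psi(\mathcal P)$ has a $\delta$-net of at most

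$$\bigl(1+2(\beta+1)6^t/\delta\bigr)^{(2p+2)d}\tag{2.4}$$

points.

Let $A^{[i]}$ and $u^{[i]}$ be the parts of $A$ and $u$ with indices in $[i-pt,i+pt]$, padded with zeros if necessary. Each step of (2.2) couples only rows at distance at most $p$. Hence the $i$th row of $X^{(t)}$ is $\Psi(A^{[i]},u^{[i]})$. By homogeneity, it lies in $s_i\mathcal K$ with $s_i=\|u^{[i]}\|$, and $\|s\|^2\le d$. Take $\delta=\varepsilon/(2(\beta+1)\sqrt d)$. The assertion follows from Lemma 2.1, (2.3) and (2.4). $\square$

Without a band structure we cannot count parameters. Instead we use the Gaussian width

$$W(\mathcal K)=\mathbb E\sup_{y\in\mathcal K}g^\top y,$$

where $g$ is a standard Gaussian vector. Following such an average through convex hulls and Lipschitz maps is a method from the theory of neural networks, see [1]. We write $\operatorname{aco}\mathcal K$ for the convex hull of $\mathcal K\cup(-\mathcal K)$.

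**Lemma 2.4** ([18], Chapter 7; [4], Theorem 3.20). *For nonempty bounded sets, the following statements hold.*

1. *$W(\mathcal K+\mathcal K')=W(\mathcal K)+W(\mathcal K')$.*
2. *If $\Theta$ is $L$-Lipschitz, then $W(\Theta(\mathcal K))\le LW(\mathcal K)$.*
3. *$W(\operatorname{aco}\mathcal K)\le W(\mathcal K)+\sup_{y\in\mathcal K}\|y\|$. If $0\in\mathcal K$, then also $W(\operatorname{aco}\mathcal K)\le2W(\mathcal K)$.*
4. *$\mathcal K$ has a $\delta$-net of at most $\exp(KW(\mathcal K)^2/\delta^2)$ points, where $K$ is an absolute constant.*

Parts 2 and 4 are the Sudakov–Fernique and Sudakov inequalities. For part 3, note that $W(\operatorname{aco}\mathcal K)=\mathbb E\max(U_+,U_-)$, where $U_\pm=\sup_{y\in\mathcal K}(\pm g^\top y)$. Both variables have mean $W(\mathcal K)$. By the Gaussian Poincaré inequality, their standard deviation is at most $\sup\|y\|$. They are nonnegative if $0\in\mathcal K$.

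**Theorem 2.5.** *Assume (1.3) and $\||A|\|\le\gamma$, where $\gamma>0$. Then $r_\varepsilon^{(1)}\le\exp(\varepsilon^{-K})$.*

*Proof.* The vector $s=\sum_{k\ge0}(2\gamma)^{-k}|A|^k|u|$ satisfies $\|s\|\le2$, $|u|\le s$ and $|A|s\le2\gamma s$. Define

$$\mathcal K_0=\{0\},\qquad\mathcal K_{k+1}=\Phi(\mathcal K_k)+2\gamma\operatorname{aco}\mathcal K_k+\operatorname{aco}\{f\}.$$

By (2.2) and induction, the $i$th row of $X^{(k)}$ lies in $s_i\mathcal K_k$. Every $\mathcal K_k$ contains the origin, so Lemma 2.4 gives

$$W(\mathcal K_{k+1})\le(2+4\gamma)W(\mathcal K_k)+1.$$

Thus $W(\mathcal K_t)\le(3+4\gamma)^t\le\varepsilon^{-K}$. Now apply part 4 of Lemma 2.4 with $\delta=\varepsilon/(4(\beta+1))$, followed by Lemma 2.1 and (2.3). $\square$

The theorem covers sparse factors: if $A$ has at most $p$ nonzero entries in each row, then $\||A|\|\le\sqrt p\,\beta$.

Under diagonal dominance, the power of $\varepsilon$ no longer depends on the parameters. Let $\langle A\rangle$ be the matrix with diagonal entries $a_{ii}$ and off-diagonal entries $-|a_{ij}|$.

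**Theorem 2.6.** *Assume (1.3), and suppose that its first inequality remains true when $A$ is replaced by $\langle A\rangle$. Then $r_\varepsilon^{(1)}\le\exp(K\varepsilon^{-2})$.*

*Proof.* Put

$$\eta=\frac{\alpha-1}{2},\qquad\sigma=\beta+\lambda_{\min}(H(B))+\lambda_{\min}(H(C))-1,\qquad N=\beta I-A.$$

Then $2\eta\le\sigma\le2\beta$ and $|N|=\beta I-\langle A\rangle$. The map $y\mapsto\beta y+T(y)$ is strongly monotone with modulus $\sigma$. Its inverse $J$ is therefore $1/\sigma$-Lipschitz and positively homogeneous, and (2.1) becomes

$$x_i=J\Bigl(\sum_jN_{ij}x_j+u_if\Bigr).\tag{2.5}$$

The matrix $P=(\sigma-\eta)I-|N|$ has nonpositive off-diagonal entries, and $\lambda_{\min}(H(P))\ge\eta$. Hence it is a nonsingular M-matrix ([3], Chapter 6), with $P^{-1}\ge0$ and $\|P^{-1}\|\le1/\eta$. Choose a positive vector $\bar u\ge|u|$ with $\|\bar u\|\le2$, and let $s=P^{-1}\bar u$. Then

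$$s>0,\qquad\|s\|\le2/\eta,\qquad|N|s+|u|\le(\sigma-\eta)s.$$

Let $\mathcal K=\{x_i/s_i:1\le i\le m\}$ and $\theta=1-\eta/\sigma$. Dividing (2.5) by $s_i$ shows that $\mathcal K$ is contained in the image of $\operatorname{aco}(\mathcal K\cup\{f\})$ under $(\sigma-\eta)J$. This map is $\theta$-Lipschitz and fixes the origin. Consequently, the radius $\varrho=\max_{y\in\mathcal K}\|y\|$ satisfies $\varrho\le\theta\max(\varrho,1)$, so $\varrho\le1$.

Since $\operatorname{aco}(\mathcal K\cup\{f\})\subset\operatorname{aco}\mathcal K+\operatorname{aco}\{f\}$, Lemma 2.4 yields $W(\mathcal K)\le\theta(W(\mathcal K)+2)$. Therefore

$$W(\mathcal K)\le2\sigma/\eta\le4\beta/\eta.$$

Part 4 of Lemma 2.4 and Lemma 2.1, with $\delta=\varepsilon\eta/(2(\beta+1))$, finish the proof. $\square$

The additional hypothesis of Theorem 2.6 is automatic if the off-diagonal entries of $A$ are nonpositive.

## 3. Equations whose solutions have large numerical rank

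In this section $A=B=C$ and $u=v=w=z$. By uniqueness, $\mathscr X$ is a symmetric tensor, so the three ranks $r^{(j)}_\varepsilon$ coincide.

Both constructions place a copy of the following matrix inside the solution. Given integers $k\ge1$ and $M\ge2$ and real numbers $\lambda>\kappa$, put

$$\Xi=\{0,\dots,M-1\}^k,\qquad S=\{-1,0,\dots,k(M-1)^2+1\},\qquad\varphi(t)=\begin{cases}\lambda t,&t\ge0,\\ \kappa t,&t\le0.\end{cases}$$

Let $Z$ have rows indexed by $\xi\in\Xi$, columns indexed by $(\eta,s)\in\Xi\times S$, and entries $\varphi(s-\xi^\top\eta)$. The next lemma adapts a standard argument from circuit complexity, which expresses modular inner products through threshold functions and then uses orthogonality, cf. [8].

**Lemma 3.1.** *If $\operatorname{rank}Y\le M^k/2$, then*

$$\|Z-Y\|_F\ge\frac{(\lambda-\kappa)M^k}{6\sqrt{|S|}}.$$

*Proof.* For integers $j$, we have

$$\varphi(j+1)-2\varphi(j)+\varphi(j-1)=\begin{cases}\lambda-\kappa,&j=0,\\0,&j\ne0.\end{cases}\tag{3.1}$$

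Let $\zeta=\exp(2\pi\mathrm i/M)$. Take $j=s-\xi^\top\eta$, multiply by $\zeta^s$, and sum over $0\le s\le k(M-1)^2$. This gives numbers $c_s$, independent of $\xi$ and $\eta$, such that $|c_s|\le4$ and

$$\sum_{s\in S}c_s\varphi(s-\xi^\top\eta)=(\lambda-\kappa)\zeta^{\xi^\top\eta}.$$

Thus $ZV=(\lambda-\kappa)F$, where $\|V\|\le4\sqrt{|S|}$ and $F$ is the Fourier matrix of $(\mathbb Z/M\mathbb Z)^k$. All $M^k$ singular values of $F$ equal $M^{k/2}$. By the Eckart–Young theorem, $\|(Z-Y)V\|_F\ge(\lambda-\kappa)M^k/\sqrt2$, and the assertion follows. $\square$

### 3.1. The shifted Laplacian

Fix $a>1/3$ and $\rho>0$, and let

$$A=aI_n+\rho\operatorname{tridiag}(-1,2,-1).\tag{3.2}$$

The symmetric parts of the test matrices in [14], Example 4.2, have this form, although here the shift does not vary with $n$. Condition (1.3) holds with $\alpha=3a$ and $\beta=3a+12\rho$.

Put $\mu=3a-1$ and extend $\mathscr X$ by zero outside the grid. At a grid point $P$, equation (1.2) reads

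$$(6\rho+\mu+1)x_P-|x_P|=b_P+\rho\sum_{Q\sim P}x_Q,\tag{3.3}$$

where the sum runs over the neighbours of $P$. Considering an entry of largest modulus gives

$$\|\mathscr X\|_\infty\le\|z\|_\infty^3/\mu.\tag{3.4}$$

We compare (3.3) with a planar problem. For bounded arrays on $\mathbb Z^2$, define

$$(\mathcal Ly)_P=(4\rho+\mu)y_P-\rho\sum_{Q\sim P}y_Q.$$

The Neumann series shows that $\mathcal L^{-1}$ exists, preserves nonnegativity, and satisfies $\|\mathcal L^{-1}y\|_\infty\le\|y\|_\infty/\mu$. Let $G=\mathcal L^{-1}\mathbf 1_0$, where $\mathbf 1_0$ is the indicator of the origin. In this subsection, $\varphi$ has slopes

$$\lambda=1,\qquad\kappa=\frac1{1+2G_{00}}<1.$$

For bounded sequences $f,g$ on $\mathbb Z$, define the symmetric bilinear form

$$[f,g]=\bigl(\mathcal L^{-1}(f\circ g)\bigr)_{00}.$$

Finally, let $\Omega_L=\{-L,\dots,L\}^2\setminus\{(0,0)\}$. The first lemma says that if the linear solution is nonnegative around one point, then the AVE essentially applies $\varphi$ to its value at that point.

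**Lemma 3.2.** *Let $f$, $g$ and $z$ be bounded in modulus by $K_0$, and let $\mathcal L^{-1}(f\circ g)\ge0$ on $\Omega_L$. Suppose that $i_1,i_2,i_3\in\{L+1,\dots,n-L\}$ satisfy*

$$z_{i_1+i}=f_i,\qquad z_{i_2+i}=g_i,\qquad z_{i_3+i}=1\qquad(|i|\le L).$$

*Then $|\mathscr X_{i_1i_2i_3}-\varphi([f,g])|\le Ke^{-cL}$, where $K$ may also depend on $K_0$.*

*Proof.* Put $y=\mathcal L^{-1}(f\circ g)$, $\tau=\kappa\max(-y_{00},0)$ and $x'=y+2\tau G$. Then $x'\ge0$ on $\Omega_L$, $x'_{00}=\varphi(y_{00})$, and $|x'_{00}|-x'_{00}=2\tau$. Hence

$$\mathcal Lx'+x'-|x'|=f\circ g\quad\text{on }\{-L,\dots,L\}^2.$$

Extend $x'$ constantly in the third direction and move its origin to $(i_1,i_2,i_3)$. It then satisfies (3.3) on the cube of radius $L$ about this point.

Let $d_j$ be the maximum of $|\mathscr X-x'|$ on the concentric cube of radius $j$. Subtracting the two instances of (3.3) gives $(6\rho+\mu)d_j\le6\rho d_{j+1}$ for $0\le j\le L$. Moreover, $d_{L+1}\le K$ by (3.4) and the bound on $\mathcal L^{-1}$. Thus $d_0\le Ke^{-cL}$. $\square$

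Next we produce a linear solution that touches zero at exactly one point. For $e^\theta=(\cos i\theta)_{i\in\mathbb Z}$ and $\nu(\theta)=2\rho(1-\cos\theta)$, we have

$$\mathcal L(e^\theta\circ e^{\theta'})=(\mu+\nu(\theta)+\nu(\theta'))\,e^\theta\circ e^{\theta'}.\tag{3.5}$$

**Lemma 3.3.** *There are bounded sequences $f^0,g^0$ such that $[f^0,g^0]=0$ and, for every $L\ge1$, we have $\mathcal L^{-1}(f^0\circ g^0)\ge c/L^2$ on $\Omega_L$.*

*Proof.* Let $\theta=2\pi\sqrt2$ and $\gamma_j=1/(\mu+j\nu(\theta))$ for $j=0,1,2$. Put

$$\tau=\frac{\gamma_0+\gamma_1}{\gamma_1+\gamma_2},\qquad f^0=1-\tau e^\theta,\qquad g^0=1+e^\theta.$$

By (3.5), the $(i,j)$ entry of $\mathcal L^{-1}(f^0\circ g^0)$ is $\Pi(\cos i\theta,\cos j\theta)$, where

$$\Pi(s,t)=\gamma_0+\gamma_1t-\tau s(\gamma_1+\gamma_2t).$$

Since $\gamma_0>\gamma_1>\gamma_2>0$ and $\gamma_0\gamma_2>\gamma_1^2$, we have

$$\Pi(1,1)=0,\qquad\Pi(-1,\pm1)>0,\qquad\Pi(1,-1)=\frac{2(\gamma_0\gamma_2-\gamma_1^2)}{\gamma_1+\gamma_2}>0.$$

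Bilinear interpolation of these four values gives $\Pi(s,t)\ge c\max(1-s,1-t)$ on $[-1,1]^2$.

For an integer $i\ne0$, the distance from $i\sqrt2$ to $\mathbb Z$ is at least $1/(4|i|)$, because $|2i^2-j^2|\ge1$ for all integers $j$. Hence $1-\cos i\theta\ge1/(2i^2)$, which proves the lemma. $\square$

We now find $k+1$ directions in which this configuration can be perturbed independently.

**Lemma 3.4.** *For every $k\ge1$, there are sequences $\psi_0,\dots,\psi_k$ that are orthonormal for $[\cdot,\cdot]$ and satisfy $[\psi_i,f^0]=[\psi_i,g^0]=0$ and $\|\psi_i\|_\infty\le e^{Kk}$.*

*Proof.* Let $d=k+3$. For $1\le i\le d$, choose $\theta_i$ with $\nu(\theta_i)=\rho i/d$, and put $\chi_i=\mu/2+\rho i/d$. By (3.5), the Gram matrix of the sequences $e^{\theta_i}$ is the Cauchy matrix $\Gamma=(1/(\chi_i+\chi_j))$. Cauchy's determinant formula shows that $\Gamma$ is positive definite and that

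$$(\Gamma^{-1})_{ii}=2\chi_i\prod_{j\ne i}\Bigl(\frac{\chi_i+\chi_j}{\chi_i-\chi_j}\Bigr)^2.$$

Here $\chi_i+\chi_j\le\mu+2\rho$ and

$$\prod_{j\ne i}|\chi_i-\chi_j|=(\rho/d)^{d-1}(i-1)!\,(d-i)!\ge(\rho/(2e))^{d-1}.$$

Thus $\|\Gamma^{-1}\|\le\operatorname{tr}\Gamma^{-1}\le e^{Kk}$. It follows that $\|\psi\|_\infty\le e^{Kk}[\psi,\psi]^{1/2}$ on the span of the $e^{\theta_i}$. The two orthogonality conditions define a subspace of this span of dimension at least $k+1$. Choose the $\psi_i$ orthonormal in that subspace. $\square$

**Theorem 3.5.** *Fix $a>1/3$ and $\rho>0$. There is a constant $K$ such that, for every sufficiently large $n$, some $z\in\mathbb R^n$ has the following property. If $A=B=C$ is given by (3.2) and $u=v=w=z$, then the solution of (1.2) satisfies*

$$r^{(1)}_\varepsilon=r^{(2)}_\varepsilon=r^{(3)}_\varepsilon\ge\varepsilon n\qquad\text{for }\varepsilon=\exp\bigl(-K\sqrt{\log n}\bigr).$$

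*Proof.* Take $M=2^k$ and $L=k^2$, where $k$ is the largest integer for which $(2L+1)M^k(|S|+2)\le n$. Then

$$|S|\le e^{Kk},\qquad M^k=2^{k^2}\le n\le M^ke^{Kk}.\tag{3.6}$$

For $\xi,\eta\in\Xi$ and $s\in S$, define

$$f^\xi=f^0+\delta\Bigl(\psi_0+\sum_{i=1}^k\xi_i\psi_i\Bigr),\qquad g^{\eta,s}=g^0+\delta\Bigl(s\psi_0-\sum_{i=1}^k\eta_i\psi_i\Bigr).$$

By Lemma 3.4, we can choose $\delta=e^{-Kk}$ so that both perturbations are at most $e^{-k}$ in modulus. They change $\mathcal L^{-1}(f^0\circ g^0)$ by at most $Ke^{-k}$. For large $k$, Lemma 3.3 therefore gives $\mathcal L^{-1}(f^\xi\circ g^{\eta,s})\ge0$ on $\Omega_L$. Moreover,

$$[f^\xi,g^{\eta,s}]=\delta^2(s-\xi^\top\eta).$$

Form $z$ by concatenating the restrictions to $\{-L,\dots,L\}$ of all the $f^\xi$, all the $g^{\eta,s}$, and $M^k$ copies of the constant sequence 1. Pad with zeros to length $n$. Then $\|z\|_\infty\le K$, so $\|\mathscr X\|_F\le Kn^{3/2}$ by (3.4).

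Fix the third index at the centre of a constant segment. Let the first index run over the centres of the segments $f^\xi$, and the second over the centres of the segments $g^{\eta,s}$. By Lemma 3.2, the resulting submatrix of the mode-1 unfolding differs from $\delta^2Z$ by at most $Ke^{-ck^2}$ in each entry. By Lemma 3.1, its distance from the matrices of rank at most $M^k/2$ is at least

$$\frac{c\,\delta^2M^k}{\sqrt{|S|}}-Ke^{-ck^2}M^k\sqrt{|S|}\ \ge\ e^{-Kk}M^k$$

for large $k$.

The constant segments give $M^k$ such submatrices in disjoint sets of columns. Hence every approximation of mode-1 rank at most $M^k/2$ has error at least $e^{-Kk}M^{3k/2}$. By (3.6), there is a constant $K_1$ such that this error is at least $e^{-K_1k}\|\mathscr X\|_F$ and $M^k/2\ge e^{-K_1k}n$. Since $k\le2\sqrt{\log n}$, the theorem holds with $K=3K_1$. $\square$

### 3.2. Factors close to a multiple of the identity

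The preceding construction loses a factor $e^{Kk}$ even if $M=2$, because it obtains $k$ independent directions from a linear Sylvester equation. We now use the absolute value twice. The first use creates these directions with only a polynomial loss, and the second creates $Z$.

Fix $a>1/3$ and $\rho>0$. In this subsection,

$$M=2,\qquad|S|=k+3,\qquad\lambda=\frac1{3a-1},\qquad\kappa=\frac1{3a+1},$$

so that $\varphi$ is the inverse of $t\mapsto3at-|t|$. Let $N=4k+7$. We use matrices indexed by $0,1,\dots,N,*$. Such a matrix is called *layered* if its nonzero entries occur only in positions $(i,0)$ and $(*,i)$ with $1\le i\le N$.

**Proposition 3.6.** *There are vectors $\tilde u,\tilde v$ of norm at most $K$, layered matrices $E_\xi$ and $F_{\eta,s}$ with $\||E_\xi|\|\le\rho$ and $\||F_{\eta,s}|\|\le\rho$, and a number $\vartheta\ge ck^{-3}$ with the following property. For all $\xi,\eta\in\Xi$ and $s\in S$, the solution of*

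$$3aX-E_\xi X-XF_{\eta,s}^\top-|X|=\tilde u\tilde v^\top\tag{3.7}$$

*satisfies $X_{**}=\vartheta\,\varphi(s-\xi^\top\eta)$.*

*Proof.* Let $\Delta=\operatorname{tridiag}(1,-2,1)$ have order $N$. Encode $\xi$ by $f\in\{0,1\}^N$ and $(\eta,s)$ by $g\in\{0,1\}^N$ as follows, all unlisted entries being zero:

$$f_{2j}=\xi_j,\quad g_{2j}=\eta_j\quad(1\le j\le k),\qquad f_{2j}=1\quad(k<j\le2k+3),$$

$$g_{2k+2}=1,\qquad g_{2j+1}=1\quad(k<j\le k+s+1).$$

Both vectors vanish in positions $1$ and $N$, and

$$f^\top\Delta g=-2\xi^\top\eta-2+2(s+1)=2(s-\xi^\top\eta).\tag{3.8}$$

Put $h=\rho/(4\sqrt N)$ and $t_i=1+i/N$. Define $E=E_\xi$, $F=F_{\eta,s}$ and the two vectors by $\tilde u_0=\tilde v_0=1$, $\tilde u_*=\tilde v_*=0$ and, for $1\le i\le N$,

$$\begin{aligned}E_{i0}&=h,&E_{*i}&=h(\Delta f)_i,&\tilde u_i&=-h(\lambda+t_i),\\F_{i0}&=h,&F_{*i}&=ht_i(\Delta g)_i,&\tilde v_i&=h(\lambda^2/t_i-\kappa).\end{aligned}$$

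The norm bounds follow from $1\le t_i\le2$, $\|\Delta f\|_\infty\le2$ and $\|\Delta g\|_\infty\le2$.

Equation (3.7) says that $X=\varphi(\tilde u\tilde v^\top+EX+XF^\top)$ entrywise, and it can be solved by forward substitution. For $1\le i,j\le N$, we first obtain

$$X_{00}=\lambda,\qquad X_{i0}=-h\kappa t_i,\qquad X_{0j}=h\lambda(\lambda-\kappa+\lambda^2/t_j),$$

$$X_{ij}=\varphi\bigl(h^2\lambda^2(1-t_i/t_j)\bigr)=\frac{h^2\lambda^2}{Nt_j}\,\varphi(j-i).$$

The sequences $X_{i0}$ and $t_jX_{0j}$ are affine in $i$ and $j$, respectively. Summation by parts therefore gives $X_{*0}=X_{0*}=0$. Put $\tau=h^3\lambda^3(\lambda-\kappa)/N$. Summing by parts again, and using (3.1) and $f,g\ge0$, we get

$$X_{*j}=\tau f_j/t_j,\qquad X_{i*}=\tau g_i.$$

Finally, by (3.8),

$$X_{**}=\varphi\bigl(h\tau(g^\top\Delta f+f^\top\Delta g)\bigr)=4h\tau\,\varphi(s-\xi^\top\eta).$$

The number $\vartheta=4h\tau$ is a positive constant times $N^{-3}$. $\square$

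**Theorem 3.7.** *Fix $a$ and $\rho>0$ with $3(a-2\rho)>1$. For $k\ge1$, let $n=2^k(k+4)(4k+9)+1$. There are $A\in\mathbb R^{n\times n}$ with $\||A-aI|\|\le\rho$ and $z\in\mathbb R^n$ such that the solution of (1.2) with $B=C=A$ and $u=v=w=z$ satisfies*

$$r^{(1)}_\varepsilon=r^{(2)}_\varepsilon=r^{(3)}_\varepsilon>2^{k-1}\qquad\text{for }\varepsilon=ck^{-4}.$$

*The same statement holds with a symmetric matrix $A$ and $\varepsilon=ck^{-12}$.*

*Proof.* Let $\mathbf E$ be block diagonal, with blocks consisting of all the $E_\xi$, all the $F_{\eta,s}$, and a final zero block of order one. Put $A=aI-\mathbf E$. Let $z$ equal $\sqrt{|S|}\,\tilde u$ on each block $E_\xi$ and $\tilde v$ on each block $F_{\eta,s}$, and let $z_n=\sqrt{2^k|S|}$. Then

$$\|b\|=\|z\|^3\le K(2^k|S|)^{3/2}.$$

Equation (1.2) splits into independent equations, one for each triple of blocks. For the triple formed by $E_\xi$, $F_{\eta,s}$ and the final block, we obtain (3.7) with its right-hand side multiplied by $2^{k/2}|S|$. By Proposition 3.6, the entries $(*,*,n)$ of these triples form the submatrix $2^{k/2}|S|\vartheta Z$ of the mode-1 unfolding. By Lemma 3.1, its distance from the matrices of rank at most $2^{k-1}$ is at least

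$$c\,2^{3k/2}\sqrt{|S|}\,k^{-3}\ge c_1k^{-4}\|b\|\tag{3.9}$$

for a constant $c_1>0$. Since $\|\mathscr X\|_F\le K\|b\|$, the first assertion follows.

For the second assertion, let $0<\delta\le1/2$. Let $D$ be diagonal, with entries $1,\delta,\dots,\delta,\delta^2$ in positions $0,1,\dots,N,*$ of each layered block, and $D_{nn}=1$. The symmetric matrix $\widehat A=aI-\delta(\mathbf E+\mathbf E^\top)$ satisfies $\||\widehat A-aI|\|\le\rho$ and

$$D^{-1}\widehat AD=A-\delta^2\mathbf E^\top.$$

Let $\mathscr X'$ solve (1.2) with all factors equal to $A-\delta^2\mathbf E^\top$ and with the same right-hand side as before. These factors satisfy (1.3) with $\alpha=3(a-2\rho)$, so (1.4) gives $\|\mathscr X'-\mathscr X\|_F\le K\delta^2\|b\|$. Choose $\delta=ck^{-2}$ so that this is at most half of the right-hand side of (3.9).

Positive diagonal scalings commute with the absolute value. Hence

$$\widehat{\mathscr X}=\mathscr X'\times_1D\times_2D\times_3D$$

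solves (1.2) with factors $\widehat A$ and vector $Dz$, and $\|\widehat{\mathscr X}\|_F\le K\|b\|$. The selected submatrix of $\widehat{\mathscr X}$ is $\delta^4$ times that of $\mathscr X'$. Its distance from the matrices of rank at most $2^{k-1}$ is therefore at least $\frac12c_1\delta^4k^{-4}\|b\|$, which exceeds $ck^{-12}\|\widehat{\mathscr X}\|_F$. $\square$

## 4. Worst-case ranks

Fix $1<\alpha<\beta$. For a class of triples $(A,B,C)$ satisfying (1.3), let $R(\varepsilon)$ be the supremum of $r_\varepsilon$ over all triples in the class, of any sizes, and over all rank-one right-hand sides. We call a triple *dominant* if the first inequality in (1.3) holds for $\langle A\rangle$, $\langle B\rangle$, $\langle C\rangle$.

**Corollary 4.1.** *Fix $p\ge1$ and $\gamma\ge\beta$. For all sufficiently small $\varepsilon$, the bounds in Table 1 hold.*

| Factors satisfying (1.3) | Lower bound for $R(\varepsilon)$ | Upper bound for $R(\varepsilon)$ |
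|---|---|---|
| bandwidth at most $p$ | $\exp(c\log^2(1/\varepsilon))$ | $\exp(K\log^2(1/\varepsilon))$ |
| dominant | $\exp(c\varepsilon^{-1/4})$ | $\exp(K\varepsilon^{-2})$ |
| $\lvert A\rvert,\lvert B\rvert,\lvert C\rvert$ of norm at most $\gamma$ | $\exp(c\varepsilon^{-1/4})$ | $\exp(\varepsilon^{-K})$ |
| arbitrary | $\exp(c\varepsilon^{-1/4})$ | tower with base $K/\varepsilon$ and height at most $K\log(1/\varepsilon)$ |

Table 1. Worst-case tensor rank needed for relative accuracy $\varepsilon$.

*Proof.* The upper bounds follow from Section 2 and (1.5). For dominant triples, note that $y^\top Wy\ge|y|^\top\langle W\rangle|y|$ for every square matrix $W$, so Theorem 2.6 applies in each mode.

For the first lower bound, use Theorem 3.5 with $a=\alpha/3$ and $\rho=(\beta-\alpha)/12$. With the constant $K$ of that theorem, take $n=\lfloor\exp(K^{-2}\log^2(1/\varepsilon))\rfloor$. Then $\exp(-K\sqrt{\log n})\ge\varepsilon$, so $r_\varepsilon\ge\varepsilon n$.

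For the other lower bounds, use Theorem 3.7 with $a=(\alpha+\beta)/6$, $\rho=(\beta-\alpha)/12$ and $k=\lfloor(c/\varepsilon)^{1/4}\rfloor$. The inequality $\||A-aI|\|\le\rho$ places the triple $(A,A,A)$ in each of the last three classes. $\square$

**Remark 4.2.** The lower bounds concern the solution itself, so they apply to every solver, including the iteration of [14]. In the examples of Theorems 3.5 and 3.7, a Tucker or tensor-train representation with dense cores needs $n^{3-o(1)}$ numbers to reach the stated accuracy. In the first part of Theorem 3.7, that accuracy is only of order $(\log n)^{-4}$. These are asymptotic worst-case statements, and the vectors $z$ are highly oscillatory. They do not exclude good compression for smooth data.

## 5. Conclusions and future works

Under (1.3), the solution of an AVE with tensor product structure and a rank-one right-hand side has numerical rank bounded independently of its size. However, the logarithmic ranks of the linear theory are lost. The worst-case rank is $\exp(\Theta(\log^2(1/\varepsilon)))$ for factors of fixed bandwidth, and it is exponential in a power of $1/\varepsilon$ for dominant triples.

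Two gaps remain. For dominant triples, we have located this power only between $1/4$ and $2$. For arbitrary factors, we do not know whether the tower in Proposition 2.2 can be replaced by $\exp(\varepsilon^{-K})$. A first step would be to decide whether, for every matrix $Y$ of rank $r\ge2$, the matrix $|Y|$ is within $\delta\|Y\|_F$ of a matrix of rank $r^{K(\delta)}$.
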